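# Directed inhibition and the desynchronisation of electrically coupled neuronal clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap junctions synchronise a cluster of interneurons once it fires fast enough, and inhibition from other clusters can undo this by slowing it down. Here we ask whether inhibition can also keep a network asynchronous when no cluster is slowed down. We study linear stability in the exact neural mass model of $n$ clusters of quadratic integrate-and-fire neurons, with gap junctions inside clusters and first-order inhibitory synapses of common time constant $\tau_d$. We assume that every cluster is self-synchronising, meaning that its asynchronous state is repelling when its synaptic input is frozen. We first prove that the asynchronous state of the network is then unstable, at all coupling strengths, if there are at most three clusters, at most four connections between clusters, or a single directed ring. Next, using a sum rule for the eigenvalues, we prove the same for reciprocal networks of any size. This second result assumes an explicit inequality, which holds in particular when the electrical coupling $g$ and heterogeneity $\Delta$ of each cluster satisfy $g(g-1/\tau_d)\le 8\Delta$. In contrast, four self-synchronising clusters with five directed connections can be stably asynchronous. Finally, any asynchronous state of any clustered network can be stabilised, at unchanged firing rates, by attaching finitely many self-synchronising clusters through inhibitory synapses and adjusting the constant drives.

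## I. INTRODUCTION

Many inhibitory interneurons communicate through both gap junctions and chemical synapses [1], and the two couplings make different contributions to synchrony [2, 3]. For quadratic integrate-and-fire (QIF) neurons, their interplay can be studied in an exact neural mass model [4]. This model has been extended to gap junctions [5, 6], to synaptic kinetics [7] and to interacting populations [8, 9].

Motivated by the basket and stellate cells of the cerebellum, Todd, Desroches, Cayco-Gajic and Gutkin [10] considered two clusters that have internal gap junctions and inhibit each other with a common strength. They found numerically that this inhibition can abolish the oscillation of an electrically coupled cluster, or make an asynchronous state coexist with it (Figs. 7 and 8 of [10]). Two circumstances help in these examples: the partner cluster is asynchronous on its own, and the inhibition lowers the firing rates.

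This raises the question of what the wiring can achieve without such help. *Can clusters that all fire fast enough to synchronise through their own gap junctions keep one another asynchronous by inhibition?*

The closest known phenomenon is amplitude death, in which coupling stabilises an equilibrium of several oscillators. With diffusive coupling, two detuned oscillators and a symmetric link are enough [11, 12]; other couplings are reviewed in [13]. Diffusive coupling, however, adds a damping term to each unit, and a synapse between clusters does not. In control theory, stabilisation by interconnection has been studied for identical agents [14] and non-identical agents [15], and graph conditions for stability are known for matrices with entries of free sign [16]. Here the units differ, all connections have the same sign, and all pass through a synaptic filter. To our knowledge, the question has not been addressed in this setting.

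We show that the answer depends on the number of clusters and on the direction of the connections. In section II we introduce the model for $n$ clusters, using the firing rates as parameters. In section III we give two obstructions, one for networks that are small compared with their shortest loop, and one for reciprocal networks under an explicit condition on the clusters. We then show that four clusters and five connections are exactly the minimum for desynchronisation, and that larger directed networks can stabilise any asynchronous state. Proofs are given in the Appendix.

## II. CLUSTERS AT PRESCRIBED FIRING RATES

### A. The model

We consider $n$ all-to-all coupled clusters of QIF neurons with symmetric reset, and measure time in units of the membrane time constant. Cluster $k$ has electrical coupling $g_k\ge0$. Its inputs are Lorentzian, with centre $\bar\eta_k$ (the drive) and half-width $\Delta_k>0$. It receives inhibition of strength $J_{kl}\le0$ from cluster $l$. Its firing rate $r_k>0$, mean voltage $v_k$ and synaptic activation $s_k$ obey

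$$
\begin{aligned}
\dot r_k&=\frac{\Delta_k}{\pi}+2r_kv_k-g_kr_k,\\
\dot v_k&=v_k^2+\bar\eta_k-\pi^2r_k^2+\sum_{l=1}^nJ_{kl}s_l,\\
\tau_d\dot s_k&=-s_k+r_k .
\end{aligned}\tag{1}
$$

The clustered model of [10] is the case $n=2$, $J_{12}=J_{21}$. A *connection* $l\to k$ is a pair $l\ne k$ with $J_{kl}<0$. Self-inhibition $J_{kk}$ is allowed but is not counted as a connection.

Asynchronous states are the equilibria of (1), given by

$$
s_k=r_k,\qquad v_k=\frac{g_k}{2}-\frac{\Delta_k}{2\pi r_k},\qquad 
\bar\eta_k=\pi^2r_k^2-v_k^2-\sum_lJ_{kl}r_l. \tag{2}
$$

Every positive vector of rates is thus an equilibrium for exactly one vector of drives. We may therefore prescribe the rates and let (2) determine the drives. We call an equilibrium *stable* if all its eigenvalues have negative real part, and *unstable* if at least one has positive real part.

### B. Existence of a critical firing rate

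Let us freeze the synaptic input to cluster $k$ at its equilibrium value. The Jacobian of the remaining $(r_k,v_k)$ system has trace and determinant

$$
T_k=g_k-\frac{2\Delta_k}{\pi r_k},\qquad D_k=4\pi^2r_k^2-\frac{g_k^2-T_k^2}{4}. \tag{3}
$$

We say that the cluster is **self-synchronising** if $T_k>0$ and $D_k>0$, that is, if its gap junctions alone make its asynchronous state repelling.

When $g_k^2\le8\Delta_k$, the inequality $T_k>0$ gives $\pi r_k>g_k/4$ and hence $D_k>0$. The cluster is then self-synchronising exactly when it fires above the *critical rate*

$$
r_k^*=\frac{2\Delta_k}{\pi g_k},
$$

with $r_k^*=\infty$ if $g_k=0$. For $0<g_k^2<8\Delta_k$, this is the rate at the supercritical Hopf bifurcation found in [6].

### C. Characteristic equation

The theorems are stated for arbitrary $\tau_d$, but in calculations we set $\tau_d=1$. This is achieved by dividing time by $\tau_d$, multiplying $r,v,s,g,J$ by $\tau_d$, and multiplying $\Delta,\bar\eta$ by $\tau_d^2$.

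We linearise (1) and use $\delta s_k$ and its first two derivatives as coordinates. The characteristic polynomial is $H(\lambda)=\det P(\lambda)$, where

$$
P(\lambda)=\operatorname{diag}\big[(1+\lambda)(\lambda^2-T_k\lambda+D_k)\big]+W,\qquad W_{kl}=-2r_kJ_{kl}\ge0. \tag{4}
$$

At given rates, every nonnegative matrix $W$ corresponds to an inhibitory network. We write $q_k(\lambda)=P_{kk}(\lambda)$ for the cubic of cluster $k$, including its self-inhibition, and set $Q=\prod_kq_k$.

Self-inhibition cannot stabilise a self-synchronising cluster. Indeed, $q_k(-1)=W_{kk}\ge0$, so $q_k$ has a root $-\rho_k\le-1$. The other two roots have sum $T_k-1+\rho_k>0$ and product $(D_k+W_{kk})/\rho_k>0$. Therefore

$$
q_k(\lambda)=(\lambda+\rho_k)\,m_k(\lambda),\qquad \rho_k>0, \tag{5}
$$

where $m_k$ is a monic real quadratic with both roots in the open right half-plane. Any stabilisation must come from the connections between clusters.

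## III. INTERCOUPLED SELF-SYNCHRONISING CLUSTERS

### A. Small networks and rings cannot desynchronise

The first obstruction relates the size of the network to its shortest loop. It involves no restriction on the coupling strengths.

**Theorem 1.** *Suppose that all $n$ clusters are self-synchronising at an equilibrium of (1). If this equilibrium is not unstable, then the connections contain a directed cycle, and the length $\gamma$ of the shortest one satisfies*

$$
3\gamma\le 2n+(-1)^n. \tag{6}
$$

*The equilibrium is unstable whenever $n\le3$, or there are at most four connections, or the connections form a single directed ring.*

For the two-cluster model of [10], this means that every stable asynchronous state contains a cluster that is not self-synchronising. For example, with $g_1=g_2=1$ and $\Delta=0.3$, one of the two rates must be at most $0.6/\pi$, whatever the drives, the chemical couplings and $\tau_d$.

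The proof (Appendix A) uses only (5) and the signs of the connections. It therefore also covers clusters that satisfy (5) because of their own inhibition, as in [7].

### B. Reciprocal inhibition is constrained by a sum rule

We call the inhibition *reciprocal* if $N_kJ_{kl}=N_lJ_{lk}$ for some positive numbers $N_k$. This includes symmetric $J$, and also symmetric single-synapse weights between clusters of unequal sizes $N_k$. Such networks have loops of length two, so (6) gives no information once $n\ge4$. There is nevertheless an obstruction at every size.

**Theorem 2.** *Let the inhibition be reciprocal. Suppose that, at an equilibrium of (1), every cluster is self-synchronising and satisfies*

$$
D_k\ge T_k\,(T_k-1/\tau_d). \tag{7}
$$

*Then the equilibrium is unstable. A self-synchronising cluster satisfies (7) whenever*

$$
g_k(g_k-1/\tau_d)\le8\Delta_k\qquad\text{or}\qquad r_k\ge g_k/(2\pi). \tag{8}
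$$

For the values $\Delta=0.3$ and $\tau_d=1$ used in [10], the first inequality in (8) holds for all $g_k\le2.12$. This includes the value $g=2$ of their gap-junction cluster.

The mechanism is an exact identity. With $\tau_d=1$ and $f(\lambda)=\lambda(1-\lambda^2)^2$, the $3n$ eigenvalues satisfy

$$
\sum_{j}f(\lambda_j)=\sum_{k=1}^n\Big\{T_k\big[(1-T_k^2)^2+(6-5T_k^2)D_k+5D_k^2\big]+W_{kk}\big[1+5(D_k-T_k^2+T_k)\big]\Big\}. \tag{9}
$$

The right-hand side does not involve the connections, and it is positive under the hypotheses of the theorem. Reciprocity confines the spectrum of a stable network to a region where $\operatorname{Re}f\le0$, which is incompatible with this (Appendix B).

Theorem 2 also yields a bound on firing rates that holds for all parameters. Let $R_k=r_k^*$ if $g_k^2\le8\Delta_k$, and $R_k=g_k/(2\pi)$ otherwise. By (3), a cluster with $r_k>R_k$ is self-synchronising, and it satisfies (8). Hence *every stable asynchronous state of a reciprocal network contains a cluster with $r_k\le R_k$.*

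A single exceptional cluster can be enough, however large the network.

**Proposition 3.** *For every $n\ge2$ and all $\Delta,\tau_d>0$, there is a network with symmetric $J$ and common heterogeneity $\Delta$ that has a stable equilibrium of the following kind. One cluster has no gap junctions, and the other $n-1$ clusters satisfy $g_k^2<8\Delta$ and $r_k>r_k^*$.*

In the construction (Appendix C), one stellate-like cluster is the centre of a star. The other clusters are basket-like, have distinct frequencies, and fire just above their critical rates.

### C. Four clusters with directed inhibition can desynchronise

We now drop reciprocity and consider a ring of four clusters with one shortcut:

$$
1\to2,\qquad2\to3,\qquad3\to4,\qquad4\to1,\qquad3\to1. \tag{10}
$$

**Theorem 4.** *For all $\Delta,\tau_d>0$, there is a network with the connections (10), no self-inhibition, common heterogeneity $\Delta$ and $g_k^2<8\Delta$, which has a stable equilibrium with $r_k>r_k^*$ for all four clusters.*

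*Moreover, given $M>1$ and $\tau_d$, there is such a network with a common $g$ and a common $\Delta$, both sufficiently small, in which $r_k>Mr_k^*$ for all $k$.*

By Theorem 1, neither the number of clusters nor the number of connections can be reduced. The network also attains equality in (6), with $n=4$ and $\gamma=3$. By Theorem 2, no reciprocal wiring of the same clusters at the same rates is stable. The second statement shows that the rate bound of section III B fails for directed networks, even if it is relaxed by a constant factor.

### D. Directed inhibition can stabilise any asynchronous state

The clusters constructed for Theorem 4 are only weakly unstable. Larger networks of such clusters can suppress an instability of any strength.

**Theorem 5.** *Take any network (1), any of its equilibria, and any $\Delta>0$. One can add finitely many clusters, together with inhibitory connections that each involve an added cluster, so that the enlarged network has a stable equilibrium with the following properties.*

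1. *The original clusters keep their rates $r_k$, their parameters $g_k,\Delta_k$ and their mutual couplings $J_{kl}$. Their drives are adjusted according to (2).*
2. *Every added cluster has heterogeneity $\Delta$, has no self-inhibition, satisfies $g^2<8\Delta$, and fires above its critical rate.*

The proof is in Appendix E. Copies of the four-cluster network first stabilise a bank of clusters with closely spaced high frequencies. Their resonances cancel by dephasing, as in Landau damping [17], so the bank acts as a plain low-pass inhibitory unit. Sums and chains of these units then approximate a stabilising filter.

### E. Summary of the impact of connectivity

The table below refers to networks in which every cluster is self-synchronising.

| Inhibitory connectivity | Stable asynchronous state |
|---|---|
| At most three clusters, or at most four connections | Impossible |
| Feedforward, or a single directed ring | Impossible |
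| Reciprocal, of any size, with (7) | Impossible |
| Four clusters with the five connections (10) | Possible |
| Any given network, after a suitable directed extension | Possible |

## IV. DISCUSSION

We have separated two ways in which inhibition can oppose electrical synchrony. The first relies on a cluster that is not self-synchronising, because it is slow or weakly coupled. With two or three clusters this is the only route to a stable asynchronous state, and the same holds in reciprocal networks satisfying (7). The second relies on the phase shifts accumulated around directed loops, and it works even when every cluster is above its critical rate. It first appears with four clusters, so it cannot be found by any parameter search in a two-cluster model.

Our results concern the linear stability of equilibria of (1). They do not describe the attractor reached from an unstable state, and they do not exclude oscillations that coexist with the stable states we construct. These stable states persist under small changes of all parameters, but we do not claim that their parameter regions are large.

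Three questions remain open. We do not know whether (7) can be removed from Theorem 2. By (8), it matters only for clusters with $g(g-1/\tau_d)>8\Delta$ that fire below $g/(2\pi)$. We have not determined whether (6) is sharp for $\gamma\ge4$. Finally, Theorem 5 gives no upper bound on the number of added clusters. A lower bound follows from the trace of the Jacobian, since stability requires $n>\tau_d\sum_kT_k$.

## References

[1] M. Galarreta and S. Hestrin, Nat. Rev. Neurosci. **2**, 425 (2001).

[2] N. Kopell and B. Ermentrout, Proc. Natl. Acad. Sci. USA **101**, 15482 (2004).

[3] S. Ostojic, N. Brunel and V. Hakim, J. Comput. Neurosci. **26**, 369 (2009).

[4] E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[5] C. R. Laing, SIAM J. Appl. Dyn. Syst. **14**, 1899 (2015).

[6] B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer and E. Montbrió, Phys. Rev. E **100**, 042412 (2019), arXiv:1905.01917.

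[7] F. Devalle, A. Roxin and E. Montbrió, PLoS Comput. Biol. **13**, e1005881 (2017), arXiv:1705.09205.

[8] A. Ceni, S. Olmi, A. Torcini and D. Angulo-Garcia, *Cross frequency coupling in next generation inhibitory neural mass models*, arXiv:1908.07954.

[9] K. Pyragas, A. P. Fedaravičius and T. Pyragienė, *Suppression of synchronous spiking in two interacting populations of excitatory and inhibitory quadratic integrate-and-fire neurons*, arXiv:2103.00867.

[10] H. Todd, M. Desroches, A. Cayco-Gajic and B. Gutkin, *The role of gap junctions and clustered connectivity in emergent synchronisation patterns of inhibitory neuronal networks*, arXiv:2402.14592.

[11] D. G. Aronson, G. B. Ermentrout and N. Kopell, Physica D **41**, 403 (1990).

[12] R. E. Mirollo and S. H. Strogatz, J. Stat. Phys. **60**, 245 (1990).

[13] G. Saxena, A. Prasad and R. Ramaswamy, Phys. Rep. **521**, 205 (2012).

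[14] S. Hara, M. Kanno and H. Tanaka, *Cooperative gain output feedback stabilization for multi-agent dynamical systems*, Proc. 48th IEEE Conference on Decision and Control (2009).

[15] M. E. Valcher and P. Misra, *On the controllability and stabilizability of non-homogeneous multi-agent dynamical systems*, Syst. Control Lett. **61** (2012).

[16] M.-A. Belabbas, *Sparse stable matrices*, arXiv:1304.3478.

[17] S. H. Strogatz, R. E. Mirollo and P. C. Matthews, Phys. Rev. Lett. **68**, 2730 (1992).

[18] F. R. Gantmacher, *The Theory of Matrices*, Vol. 2 (Chelsea, 1959).

[19] A. S. Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils* (AMS, 1988).

[20] M. Vidyasagar, *Control System Synthesis: A Factorization Approach* (MIT Press, 1985).

## V. APPENDIX

Throughout, $\tau_d=1$. A polynomial is *Hurwitz* if all its roots have negative real part.

### A. Proof of Theorem 1

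We combine the Perron–Frobenius theorem with a phase count of the kind used in the Hermite–Biehler criterion [18].

Expand $\det P$ over permutations. If there is no directed cycle, then $H=Q$, and the equilibrium is unstable by (5). Otherwise every contributing permutation other than the identity moves at least $\gamma$ indices, so

$$
\deg(H-Q)\le3(n-\gamma). \tag{11}
$$

*A real root on the left.* For real $\xi$, the matrix $P(-\xi)$ has nonnegative off-diagonal entries. By Perron–Frobenius, the largest real part $\alpha(\xi)$ of its eigenvalues is itself an eigenvalue, and is at least as large as every diagonal entry. Thus $\alpha(\max_k\rho_k)\ge0$. Since $\alpha$ is continuous and tends to $-\infty$ as $\xi\to\infty$, there is a $\xi$ with

$$
H(-\xi)=0,\qquad\xi\ge\max_k\rho_k. \tag{12}
$$

Suppose that $H$ has no root with positive real part. Replacing $\lambda$ by $\lambda+\delta$ in all polynomials, for small $\delta>0$, preserves (5), (11) and (12), with $\rho_k$ and $\xi$ increased by $\delta$. We may therefore assume that $H$ is Hurwitz.

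*Counting the phase.* Define

$$
Q^*(\lambda)=(-1)^nQ(-\lambda)=\prod_k(\lambda-\rho_k)\,m_k(-\lambda),\qquad U=HQ^*,
$$

and let $U_{\rm o}(\lambda)=[U(\lambda)-U(-\lambda)]/2$ be the odd part of $U$. Since $QQ^*$ is even, (11) gives

$$
\deg U_{\rm o}\le6n-3\gamma. \tag{13}
$$

The polynomial $U$ has $5n$ roots in the open left half-plane and $n$ in the open right half-plane, and $U(0)$ has sign $(-1)^n$. Hence

$$
U(i\omega)=(-1)^n|U(i\omega)|e^{i\theta(\omega)},
$$

where $\theta$ is continuous, $\theta(0)=0$, and $\theta(+\infty)=(5n-n)\pi/2=2n\pi$.

We have $U_{\rm o}(i\omega)=i\operatorname{Im}U(i\omega)$. This is not identically zero, and it vanishes when $\theta$ takes the values $\pi,2\pi,\dots,(2n-1)\pi$. Choosing one point for each value, and adding the conjugate points and the origin, we obtain $4n-1$ distinct roots of $U_{\rm o}$. With (13) this gives $3\gamma\le2n+1$, which is (6) for even $n$.

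*Odd $n$.* Suppose that $n$ is odd and $3\gamma\ge2n$. Then $\deg U_{\rm o}\le4n$, and this degree is odd. The $4n-1$ roots above are therefore simple, and there are no others.

In particular, $\theta$ never returns to $0$, so $0<\theta<\pi$ for small $\omega>0$. There $\operatorname{Im}U(i\omega)<0$, which gives $U_{\rm o}'(0)<0$. As $U_{\rm o}$ has no positive root, it is negative on $(0,\infty)$. But (12) gives

$$
2U_{\rm o}(\xi)=H(\xi)\prod_k(\xi-\rho_k)\,m_k(-\xi)\ge0,
$$

a contradiction. Thus $3\gamma\le2n-1$, and (6) is proved.

*Consequences.* Since $\gamma\ge2$, inequality (6) fails for $n\le3$, and it fails for a ring, where $\gamma=n$. The polynomial $H$ factorises over the strongly connected components, and the argument applies to each of them. A component with at most four connections either has at most three clusters or is a ring of four. It is unstable in both cases. ∎

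### B. Proof of Theorem 2

*The sum rule.* By the permutation expansion, $H-Q$ is zero or has degree at most $3n-6$. Newton's identities then show that the first five power sums of the roots of $H$ and $Q$ agree. Since $f=\lambda-2\lambda^3+\lambda^5$, it suffices to sum $f$ over the roots of each $q_k$.

Drop the index $k$ and write $w=W_{kk}$. The elementary symmetric functions of the three roots are $e_1=T-1$, $e_2=D-T$ and $e_3=-(D+w)$. For $w=0$, the root $-1$ contributes nothing, and the other two contribute

$$
T-2(T^3-3TD)+(T^5-5T^3D+5TD^2)=TB,
$$

where

$$
B=(1-T^2)^2+(6-5T^2)D+5D^2.
$$

The third and fifth power sums depend on $e_3$ only through the terms $3e_3$ and $5(e_1^2-e_2)e_3$. Hence $w$ adds

$$
w\,[6-5(e_1^2-e_2)]=w\,[1+5(D-T^2+T)].
$$

This proves (9).

*Positivity.* By (7), $E=D-T(T-1)\ge0$, so the term in $w$ is nonnegative. If $0<T\le1$, then $B>0$ because $D>0$. If $T>1$, then

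$$
B=(T-1)\big[T(T-2)^2+T-1\big]+\big[5(T-1)^2+1\big]E+5E^2>0 .
$$

Therefore

$$
\sum_j f(\lambda_j)>0. \tag{14}
$$

*Location of the spectrum.* We use the numerical range of $P$, a standard tool for self-adjoint matrix polynomials [19]. By reciprocity, conjugation with $\operatorname{diag}\sqrt{N_k/r_k}$ makes $W$ symmetric and leaves the diagonal of $P$ unchanged.

Suppose that no eigenvalue has positive real part. Then the symmetric matrix $P(\lambda)$ is nonsingular for all $\lambda>0$ and positive definite for large $\lambda$. By continuity, $P(0)$ is positive semidefinite.

Let $\lambda_0=a+i\omega$ be a nonreal eigenvalue, and let $z$ be a unit vector with $P(\lambda_0)z=0$. The monic real cubic $z^*P(\lambda)z$ has roots $\lambda_0$, $\bar\lambda_0$ and a real root $\nu$. Its constant term is $-\nu|\lambda_0|^2=z^*P(0)z\ge0$, so $\nu\le0$. Its quadratic coefficient gives

$$
2a+\nu=-1+\sum_kT_k|z_k|^2>-1 .
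$$

Hence $-1/2<a\le0$, and

$$
\operatorname{Re}f(\lambda_0)=a\big[(1-a^2)^2+(6-10a^2)\omega^2+5\omega^4\big]\le0 .
$$

Real eigenvalues are nonpositive, so they also satisfy $f\le0$. This contradicts (14), and the equilibrium is unstable.

*The conditions (8).* Let the cluster be self-synchronising, so that $0<T<g$. If $2\pi r\ge g$, then by (3)

$$
D-T^2=4\pi^2r^2-\tfrac14g^2-\tfrac34T^2\ge0,
$$

which implies (7).

Suppose instead that $g(g-1)\le8\Delta$. For $T\le1$, (7) follows from $D>0$. For $T>1$, we have

$$
4\pi r=\frac{8\Delta}{g-T}\ge g\Big(1+\frac{T-1}{g-T}\Big).
$$

Squaring and using $g^2\ge4T(g-T)$ gives $16\pi^2r^2\ge g^2+8T(T-1)$. Thus $4D\ge8T(T-1)+T^2$, which again implies (7). ∎

### C. Realising clusters, and proof of Proposition 3

**Lemma 6.** *Fix $\Delta>0$. Every pair $T\ge0$, $D>0$ arises in (3) from a unique pair $r,g>0$, which depends continuously on $(T,D)$. For fixed $D$ and sufficiently small $T$, we have $g^2<8\Delta$.*

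*Proof.* With $x=\pi r$, the equations are

$$
g=T+\frac{2\Delta}{x},\qquad D=4x^2-\frac{\Delta}{x}\Big(T+\frac\Delta x\Big).
$$

The last expression has positive derivative in $x$ and ranges over all of $\mathbb R$. This gives existence, uniqueness and continuity. At $T=0$ we have $D=16\Delta^2/g^2-g^2/4$, so $D>0$ implies $g^2<8\Delta$, and this persists for small $T$. ∎

Stability is an open condition. In Proposition 3 and in the first part of Theorem 4, it therefore suffices to find a Hurwitz $H$ with $T_k=0$ and $D_k>0$ for the electrically coupled clusters. We then increase these $T_k$ slightly and apply Lemma 6.

*Proof of Proposition 3.* Number the clusters $0,\dots,n-1$, and take no self-inhibition. For $k\ge1$, let $T_k=0$ and $D_k=\omega_k^2$, with distinct $\omega_k>0$. Let $g_0=0$, so that $T_0<0$, $D_0>4\pi^2r_0^2$, and $q_0$ is Hurwitz. The only connections are

$$
J_{0k}=J_{k0}=-\sqrt{\varepsilon/(4r_0r_k)},
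$$

so that

$$
H=Q-\varepsilon\sum_{k\ge1}\prod_{l\ne0,k}q_l .
$$

At $\varepsilon=0$, the only roots outside the open left half-plane are the simple roots $\pm i\omega_k$. The root $i\omega_k$ moves with velocity

$$
\frac{d\lambda}{d\varepsilon}=\frac1{2i\omega_kZ_k},\qquad Z_k=(1+i\omega_k)\,q_0(i\omega_k).
$$

Its real part is $-\operatorname{Im}Z_k/(2\omega_k|Z_k|^2)$, and

$$
\operatorname{Im}Z_k=\omega_k\big[2(D_0-\omega_k^2)-T_0(1-\omega_k^2)\big].
$$

As $r_0\to\infty$, we have $D_0\to\infty$ and $T_0\to0$. We can thus fix $r_0$ so that $\operatorname{Im}Z_k>0$ for all $k$. Then $H$ is Hurwitz for small $\varepsilon>0$. ∎

### D. Proof of Theorem 4

Take $T_k=0$, $W_{kk}=0$ and $D_k=Y_k$, where

$$
(Y_1,Y_2,Y_3,Y_4)=\big(\tfrac1{10},\tfrac12,3,\tfrac9{10}\big).
$$

Choose the weights

$$
W_{21}=W_{32}=W_{43}=W_{14}=(8\varepsilon)^{1/4},\qquad W_{13}=11\varepsilon/(8\varepsilon)^{1/2}.
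$$

The graph (10) has two cycles, of lengths three and four, and they intersect. Hence

$$
H=Q+\varepsilon\,(11q_4-8),\qquad Q=(1+\lambda)^4\prod_k(\lambda^2+Y_k).
$$

For small $\varepsilon$, four roots remain near $-1$. The others issue from the simple roots $\pm i\omega_k$, where $\omega_k^2=Y_k$. With $\Pi_k=\prod_{l\ne k}(Y_l-Y_k)$, the velocity of $i\omega_k$ at $\varepsilon=0$ is

$$
\frac{d\lambda}{d\varepsilon}=-\frac{11(1+i\omega_k)(\frac9{10}-Y_k)-8}{2i\omega_k(1+i\omega_k)^4\,\Pi_k}.
$$

Using $\operatorname{Im}(1-i\omega)^3=-\omega(3-\omega^2)$ and $\operatorname{Im}(1-i\omega)^4=-4\omega(1-\omega^2)$, we obtain

$$
\operatorname{Re}\frac{d\lambda}{d\varepsilon}=\frac{\Psi(Y_k)}{2(1+Y_k)^4\,\Pi_k},\qquad
\Psi(Y)=11\big(\tfrac9{10}-Y\big)(1+Y)(3-Y)-32(1-Y).
$$

The following values are exact.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Psi(Y_k)$ | $-0.728$ | $0.5$ | $64$ | $-3.2$ |
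| $\Pi_k$ | $0.928$ | $-0.4$ | $-15.225$ | $0.672$ |

All four real parts are negative, so $H$ is Hurwitz for small $\varepsilon>0$. Fix such an $\varepsilon$. Then $H$ remains Hurwitz for all $(T_k,D_k)$ near $(0,Y_k)$, and Lemma 6 gives the first statement.

For the second statement, keep the same $W$ and take $r_k=\sqrt{Y_k}/(2\pi)$, $g_k=g$ and $\Delta_k=g^2$. As $g\to0$, we have $(T_k,D_k)\to(0,Y_k)$ and $r_k^*=2g/\pi\to0$. ∎

### E. Proof of Theorem 5

Let $\mathbb H=\{\operatorname{Re}\lambda\ge0\}$. Call a cluster *admissible* if it has the properties in item 2 of the theorem. By Lemma 6, for each $Y>0$ and all small $T>0$, there is an admissible cluster with cubic $(1+\lambda)(\lambda^2-T\lambda+Y)$.

A *module* is a finite inhibitory network of admissible clusters whose matrix $P$ has Hurwitz determinant, together with nonnegative input and output vectors $b$ and $c$. Its *response* is

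$$
F(\lambda)=-c^{\mathsf T}P(\lambda)^{-1}b,
$$

a real rational function that is bounded on $\mathbb H$. Let $\mathcal S$ be the set of responses, and let $\mathcal C$ be its closure under uniform convergence on $\mathbb H$.

**Step 1: operations on modules.** Disjoint unions and rescalings of $b$ show that $\mathcal S$ is closed under nonnegative linear combinations. It is also closed under products, because the series connection

$$
P=\begin{pmatrix}P_1&0\\ b_2c_1^{\mathsf T}&P_2\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\0\end{pmatrix},\qquad c=\begin{pmatrix}0\\c_2\end{pmatrix}
$$

is a module with response $F_1F_2$. Both closure properties pass to $\mathcal C$.

We can also place a module with response $F$ in a loop with an admissible cluster with cubic $q$. The resulting matrix

$$
\begin{pmatrix}q&c^{\mathsf T}\\ b&P\end{pmatrix}
$$

has determinant $(q+F)\det P$, and the first diagonal entry of its inverse is $1/(q+F)$. Hence

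$$
q+F\ne0\ \text{ on }\mathbb H\quad\Longrightarrow\quad-\frac1{q+F}\in\mathcal S. \tag{15}
$$

**Step 2: stabilising a band of frequencies.** Theorem 4 provides a module. With input and output at its first cluster, its response is $\varphi=-\lambda^{-3}(1+O(1/\lambda))$. Put $G=\varphi^2/(1+\lambda)$. Then

$$
G(i\omega)=i\omega^{-7}\big(1+O(1/\omega)\big).
$$

Let $L$ be so large that $\operatorname{Im}G(i\omega)>0$ for $\omega\ge\sqrt L$, and set $X_\varepsilon(\lambda)=\lambda^2+\varepsilon G(\lambda)$.

Choose a relatively open neighbourhood $V\subset\mathbb H$ of the segment $i[\sqrt L,\sqrt{2L}]$ on which $\operatorname{Im}\lambda>0$ and $\operatorname{Im}G>0$. For $\varepsilon>0$, we have $\operatorname{Im}X_\varepsilon>0$ on $V$, and $\operatorname{Im}X_\varepsilon<0$ on its mirror image in the real axis. On the rest of $\mathbb H$, the function $\lambda^2$ stays at a positive distance from $[-2L,-L]$, and $G$ is bounded. Therefore, for all small $\varepsilon>0$, the function $X_\varepsilon$ omits $[-2L,-L]$ on $\mathbb H$.

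Fix such an $\varepsilon$. For $Y\in[L,2L]$, the function

$$
(1+\lambda)(\lambda^2+Y)+\varepsilon\varphi^2=(1+\lambda)(X_\varepsilon+Y)
$$

has no zero on $\mathbb H$, so its modulus is bounded below by a positive multiple of $(1+|\lambda|)^3$. This bound survives the addition of $-T\lambda(1+\lambda)$ for small $T>0$, and the reciprocals converge uniformly as $T\to0$. Applying (15) with $F=\varepsilon\varphi^2$ and letting $T\to0$, we obtain

$$
-\frac1{(1+\lambda)(X_\varepsilon+Y)}\in\mathcal C\qquad(L\le Y\le2L). \tag{16}
$$

**Step 3: averaging over the band.** Let $\mu(y)=6y(y-1)(2-y)$, and define

$$
C(z)=\int_1^2\frac{\mu(y)\,dy}{z+y},\qquad z\notin[-2,-1].
$$

Then $C(0)=1$, and $C(z)\to0$ as $z\to\infty$. Moreover, $C$ is a polynomial plus $\mu(-z)\log\frac{z+2}{z+1}$. Since $\mu(1)=\mu(2)=0$, it is bounded and extends continuously to the cut from above and from below.

The functions (16) depend continuously on $Y$ in the uniform norm. Integrating them against the nonnegative weight $\mu(Y/L)\,dY$ gives

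$$
-\frac{C(X_\varepsilon/L)}{1+\lambda}\in\mathcal C .
$$

Now let $\varepsilon\to0$. Then $X_\varepsilon\to\lambda^2$ uniformly. By Step 2, $X_\varepsilon/L$ stays on one side of the cut on $V$, on the other side on the mirror image of $V$, and away from the cut elsewhere. Uniform continuity of $C$ on each of these regions gives

$$
-\frac{C(\lambda^2/L)}{1+\lambda}\in\mathcal C,
$$

with boundary values taken from $\operatorname{Re}\lambda>0$.

Finally, let $L\to\infty$. The factor $C(\lambda^2/L)$ is uniformly bounded and tends to $1$ uniformly on compact sets, while $1/(1+\lambda)$ vanishes at infinity. Writing $u=1/(1+\lambda)$, we conclude that $-u\in\mathcal C$.

**Step 4: recovering both signs.** For every integer $p\ge2$,

$$
u+\frac{(1-u)^p-1}{p}=\frac1p\sum_{j=2}^p\binom pj(-u)^j\in\mathcal C .
$$

On $\mathbb H$ we have $|1-u|=|\lambda/(1+\lambda)|\le1$, so the left-hand side is within $2/p$ of $u$. Thus $u\in\mathcal C$, and so $\pm u^j\in\mathcal C$ for all $j\ge1$. Since $|u|\le1$ on $\mathbb H$, the set $\mathcal C$ contains every entire function of $u$ that has real Taylor coefficients and vanishes at $u=0$.

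**Step 5: closing the loop.** We use exponential interpolation, a device from the theory of stabilisation by stable controllers [20].

Let $P_0$ be the matrix (4) of the given network. Then $u^3P_0$ is a real matrix polynomial in $u$, equal to the identity at $u=0$. Let $h(u)$ be the Taylor polynomial of degree three of its logarithm. Then $e^{h(u)}-u^3P_0=O(u^4)$, so the matrix

$$
F=u^{-3}e^{h(u)}-P_0
$$

is a real entire function of $u$ that vanishes at $u=0$. By Step 4, all its entries lie in $\mathcal C$.

The inverse $(P_0+F)^{-1}=u^3e^{-h(u)}$ is bounded on $\mathbb H$. We can therefore choose responses $\tilde F_{kl}\in\mathcal S$ so close to $F_{kl}$ that $P_0+\tilde F$ is invertible throughout $\mathbb H$.

For each pair $(k,l)$, attach a module with matrix $P^{(kl)}$ and response $\tilde F_{kl}$. It receives input from cluster $l$ through its vector $b$, and projects to cluster $k$ through its vector $c$. All new entries of $W$ are nonnegative, so all new connections are inhibitory. By the Schur complement formula, the characteristic polynomial of the enlarged network is

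$$
\det(P_0+\tilde F)\prod_{k,l}\det P^{(kl)},
$$

which has no zero on $\mathbb H$. Choosing the drives by (2) gives the required stable equilibrium. ∎
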